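# Optimal approximation for Markov random fields with steep nonconvex priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A first order Markov Random Field on linearly ordered labels is solved by one minimum cut when its prior is convex. For a nonconvex prior $g$ and nonnegative data terms, the cut for the convex envelope of $g$ is an $A$-approximation, where $A$ is the largest ratio of $g$ to its envelope. We ask whether any polynomial-time algorithm does better. We treat even priors with $g(0)=0$ and assume the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$.

The optimal factor is exactly $A$ for every prior that is finite precisely on a bounded interval of label differences, and for every nondecreasing prior with unbounded $g(x+1)/g(x)$. It is at least $\sqrt A/22$ for every nondecreasing prior with $g(x)\ge xg(1)$. For nondecreasing priors that are finite, positive, nonconstant and convex on the positive integers, we determine it up to an absolute constant, using an algorithm that can beat the envelope.

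## 1 Introduction

An exact algorithm for a special case tends to be used well outside that case. Consider a first order Markov Random Field (MRF) in which a label difference $x$ between neighbors costs $g(x)$. When the prior $g$ is convex, one minimum cut finds a global optimum (Ishikawa[6], extending the binary method of Greig, Porteous, and Seheult[5]). Otherwise, one can replace $g$ by its convex envelope and compute the same cut. This loses at most the largest ratio of $g$ to its envelope, which we call the convexity gap $A(g)$. This paper asks whether any polynomial-time algorithm loses less.

For the familiar nonconvex priors, much less is lost. The envelope of the Potts prior on $k$ labels guarantees only $k-1$, whereas a factor of 2 is possible (Kleinberg and Tardos[9]; Boykov, Veksler, and Zabih[1]). Chekuri, Khanna, Naor, and Zosin[3] obtain $2+\sqrt2$ for truncated linear priors and $O(\sqrt T)$ for $\min(x^2,T)$. The couplings of Li and Anantharam[12] give a constant for $|x|^s$ with $0<s<1$, and Kumar and Koller[11] treat general semi-metrics.

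On the negative side, Thapper and Živný[16] classify the finite-valued problems that can be solved exactly. The closest results on approximation are those of Manokaran, Naor, Raghavendra, and Schwartz[14] and of Ene, Vondrák, and Wu[4]. Under the Unique Games Conjecture, they turn the integrality gap of a linear program into a hardness factor, but they leave the gap itself to be determined. Apart from the Potts prior, we know of no nonconvex prior whose optimal factor has been evaluated exactly.

Here we evaluate it for a large class of even priors with $g(0)=0$, which we call *steep*. For these, the optimal factor is exactly $A(g)$, so a single minimum cut is an optimal approximation algorithm. The class contains every prior that allows label differences up to some $M\ge1$, at arbitrary finite nonnegative costs, and forbids larger ones. Such hard smoothness constraints are standard in surface segmentation (Li, Wu, Chen, and Sonka[13]).

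We then turn to priors that are not steep. If $g$ is nondecreasing and $g(x)\ge xg(1)$, no algorithm beats $\sqrt{A(g)}/22$. For the sum of a Potts prior and a finite, positive convex prior, we find the optimal factor up to a constant. The formula shows that the growth condition in the first result cannot be weakened for such sums.

All lower bounds assume $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture of Khot[8]. A proof of the conjecture was announced by OpenAI in 2026 (see [10]), but we keep it as a hypothesis. Our reduction from it adapts [14, 4] and the influence test of Chawla, Krauthgamer, Kumar, Rabani, and Sivakumar[2]. That the quantile coupling of an interval with its translate can be far from optimal is noted in [12]. The new ingredients are the gadgets that force every solution to behave like that coupling.

Section 2 states the problem. Section 3 proves the exact result, and Section 4 treats the priors that are not steep.

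## 2 Markov Random Fields

Let $G=(V,E)$ be an undirected graph, and let the labels be $k$ consecutive integers. We minimize the energy

$$E(X)=\sum_{\{u,v\}\in E}\alpha_{uv}\,g(X_u-X_v)+\sum_{v\in V}h(v,X_v), \tag{1}$$

where $\alpha_{uv}>0$ and $h$ takes values in $[0,\infty]$. If $h(v,\cdot)$ takes only the values $0$ and $\infty$, we call the set where it vanishes the *list* of $v$.

A *prior* is an even function $g:\mathbf Z\to[0,\infty]$ with $g(0)=0$ that is finite either everywhere or exactly on an interval $[-M,M]$ with $M\ge1$. "Nondecreasing" refers to $x\ge0$. All finite numbers in an instance are rational, and the input includes the values of $g$ that can occur in (1). The *threshold* $\rho(g)$ is the infimum of the constants $r\ge1$ for which one polynomial-time algorithm is an $r$-approximation for all graphs, all data terms and all $k$. It is infinite if there is no such constant.

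The *convex envelope* $\check g$ is the largest convex function below $g$. For $b\ge0$, the value $\check g(b)$ is the infimum of $g(b)$ and the chord heights

$$\frac{(q-b)\,g(p)+(b-p)\,g(q)}{q-p},\qquad 0\le p<b<q. \tag{2}$$

The *convexity gap* is

$$A(g)=\sup\{\,g(b)/\check g(b)\;:\;0<g(b)<\infty\,\}.$$

It may be infinite, and we set it to 1 if the set is empty.

Given an instance, let $\check g_k$ be the envelope of $g$ restricted to $|x|<k$, so that $\check g\le\check g_k\le g$. The method of [6] finds a minimizer $X$ of the energy $\check E$ with prior $\check g_k$. Infinite values are simulated by sufficiently large data values and slopes. For every configuration $Y$, we have $E(X)\le A(g)\check E(X)\le A(g)\check E(Y)\le A(g)E(Y)$. Hence

$$\rho(g)\le A(g). \tag{3}$$

For $m\ge1$, put $g^-(m)=\max_{|x|\le m}g(x)$ and $g^+(m)=\inf_{|x|>m}g(x)$.

**Definition.** *A prior is steep if for every $K$ there is an $m\ge1$ with $g^-(m)<\infty$ and $g^+(m)>K g^-(m)$.*

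The following priors are steep:

1. every prior that is finite exactly on $[-M,M]$, whether monotone or not;
2. every nondecreasing prior that has $g(1)=0$ and is not identically zero;
3. every finite nondecreasing prior that has $g(1)>0$ and unbounded $g(x+1)/g(x)$ on $x\ge1$.

## 3 The Threshold of Steep Priors

### 3.1 Unique Games and Influence

We recall the two tools that the reduction needs.

A unique game is a loopless graph on a set $W$ in which each oriented edge $(w,w')$ carries a permutation $\pi$ of $\{1,\dots,R\}$, and its reverse carries $\pi^{-1}$. An assignment $a:W\to\{1,\dots,R\}$ satisfies the edge if $a(w')=\pi(a(w))$. The conjecture says that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games where a fraction $1-\zeta$ of the edges can be satisfied from games where at most a fraction $\zeta$ can.

For $f:\mathbf Z_N^R\to\{0,1\}$, the *influence* $I_i(f)$ is the probability that $f$ changes when coordinate $i$ of a uniform point is resampled. Write $I(f)=\sum_iI_i(f)$. We use the theorem of Kahn, Kalai, and Linial[7] for product spaces ([15], Section 10.3):

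> For all $N,K$ and $\gamma>0$ there is a $\kappa>0$, independent of $R$, with the following property. If $I(f)\le K$ and $f$ takes each of its two values with probability at least $\gamma$, then $I_i(f)\ge\kappa$ for some $i$.

### 3.2 The Graph

For a weighted graph $H$ and a function $f$ on its vertices, let $\operatorname{cut}(f)$ be the total weight of the edges whose ends receive different values.

**Proposition 1.** *Assume the Unique Games Conjecture, and fix $N\ge2$ and a rational $0<\varepsilon<1$. Consider inputs consisting of a weighted graph $H$ on a set $U$, a probability distribution on $U$, and a permutation $\tau$ of $U$ that preserves the distribution and has no fixed point. It is NP-hard to distinguish the following two cases.*

*Yes: some $s:U\to\mathbf Z_N$ has $s(\tau u)=s(u)+1$ for all $u$, and $\operatorname{cut}(s)\le\varepsilon$.*

*No: every $f:U\to\{0,1\}$ with $\operatorname{cut}(f)\le1/\varepsilon$ has $\Pr_u[f(\tau u)\ne f(u)]\le\varepsilon$.*

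*Proof.* Put $K=16/\varepsilon^3$, and take a rational $\kappa$ from Section 3.1 for $N$, $K$ and $\gamma=\varepsilon/4$. Put $B=32/(\varepsilon^2\kappa)$, and choose $\zeta$ smaller than both $\varepsilon/(2B)$ and $(\varepsilon/8)(\kappa/2K)^2$.

Given a unique game, let $(w,w')$ be a uniform oriented edge with permutation $\pi$, and let $x\in\mathbf Z_N^R$ be uniform. Note that $w$ and $w'$ have the same distribution. Take $U=W\times\mathbf Z_N^R$ with the distribution of $(w,x)$, and let $\tau$ add 1 to every coordinate of $x$. The graph $H$ has two kinds of edges, with loops discarded.

- For each $i$, join $(w,x)$ to the point obtained by resampling $x_i$. The weight is $\varepsilon/2$ times the probability of the pair.
- Join $(w,x)$ to $(w',x\circ\pi^{-1})$. The weight is $B$ times the probability of the pair.

If an assignment $a$ satisfies a fraction $1-\zeta$ of the edges, put $s(w,x)=x_{a(w)}$. The first kind contributes at most $\varepsilon/2$ to $\operatorname{cut}(s)$, and the second at most $B\zeta\le\varepsilon/2$. So we are in the Yes case.

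Now suppose that the No case fails for some $f$, and write $f_w=f(w,\cdot)$. With probability at least $\varepsilon/2$ over $w$, the shift $\tau$ changes $f_w$ on a fraction at least $\varepsilon/2$ of the points. Such an $f_w$ takes each value with probability at least $\varepsilon/4$.

Let $d=\Pr_x[f_w(x)\ne f_{w'}(x\circ\pi^{-1})]$. The bound on $\operatorname{cut}(f)$ gives $\mathbb E\,I(f_w)\le2/\varepsilon^2$ and $\mathbb E\,d\le1/(\varepsilon B)$. By Markov's inequality, each of the events $I(f_w)>K$, $I(f_{w'})>K$ and $d>\kappa/4$ has probability at most $\varepsilon/8$. Hence a fraction at least $\varepsilon/8$ of the oriented edges have $f_w$ as above and avoid all three events. For such an edge, some $i$ has $I_i(f_w)\ge\kappa$, and then $I_{\pi(i)}(f_{w'})\ge\kappa-2d\ge\kappa/2$.

Let each vertex choose independently a uniform coordinate of influence at least $\kappa/2$, or any coordinate if there is none. Each end of such an edge has at most $2K/\kappa$ choices. In expectation, a fraction at least $(\varepsilon/8)(\kappa/2K)^2>\zeta$ of the edges is satisfied. □

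### 3.3 Gadgets

A *gadget* is an MRF whose data terms are lists, with distinct terminal vertices $z_1,\dots,z_n$ and $z_1',\dots,z_n'$. We require that $z_i$ and $z_i'$ have the same list, and that $g$ is finite and positive at the difference of any two distinct labels in that list. Let $\Phi(Y,Y')$ be the minimum energy when the unprimed terminals are labeled by $Y$ and the primed ones by $Y'$.

**Proposition 2.** *Assume the Unique Games Conjecture. Suppose that a gad with prior $g$ has terminal labelings $Y^s$, $s\in\mathbf Z_N$, $N\ge2$, such that*

$$\frac1N\sum_s\Phi(Y^s,Y^{s+1})\le C_0,\qquad\text{and}\qquad\Phi(Y,Y)\ge C_1\ \text{ for every }Y,$$

*where $C_1$ is finite. If $r\ge1$ and $rC_0<C_1$, then $r$-approximation of (1) is NP-hard on every label set that contains the labels of the gadget.*

*Proof.* Start from Proposition 1 with a small $\varepsilon$. Create vertices $z_i(u)$ for $u\in U$. For each $u$, insert a copy of the gadget, with weights multiplied by the probability of $u$, in which $z_i=z_i(u)$ and $z_i'=z_i(\tau u)$. For each $i$, also put a copy of $H$ on the vertices $z_i(u)$. Let $g_{\min}>0$ and $g_{\max}<\infty$ bound $g$ on the nonzero differences within terminal lists.

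In the Yes case, label the vertices $z_i(u)$ by $Y^{s(u)}$. Since $\tau$ preserves the distribution, $s(u)$ is uniform. The minimum energy is therefore at most $C_0+ng_{\max}\varepsilon$.

In the No case, take a configuration of energy below $C_1$. For each $i$ and each label, the indicator that $z_i(u)$ has this label has cut at most $C_1/g_{\min}\le1/\varepsilon$. So the terminals of $u$ and $\tau u$ are labeled identically, except with probability at most $nk\varepsilon$. The energy is thus at least $(1-nk\varepsilon)C_1$. For small $\varepsilon$, this exceeds $r(C_0+ng_{\max}\varepsilon)$. □

The infinite data values in these instances can be replaced by $C_1$, so they are not essential.

### 3.4 Constraint Edges

A steep prior can act as an almost free constraint. Fix $m\ge1$.

> **Convention.** Certain edges are called *links*. A link is *slack* if the labels at its ends differ by at most $m$, and *stretched* otherwise.

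A path of $n$ links with unrestricted inner vertices can be made slack exactly when the labels at its ends differ by at most $nm$. Although these constraints are symmetric, they can express an implication.

Let $T=\ell m$ for an integer $\ell\ge1$. Let $u,v$ have lists in $[0,T]$, and let $a,a'\in[1,T]$. Add two vertices $w$ and $w'$ with the lists

$$\{a-1-2T,\ 2T\}\qquad\text{and}\qquad\{-T,\ a'+2T\}.$$

Join $u$ to $w$ by a path of $2\ell$ links, $w$ to $w'$ by a path of $\ell$ links, and $w'$ to $v$ by a path of $2\ell$ links.

Suppose that all links are slack and $X_u\ge a$. The lower label of $w$ is more than $2T$ away from $X_u$, so $X_w=2T$. The lower label of $w'$ is then $3T$ away, so $X_{w'}=a'+2T$. This forces $X_v\ge a'$.

Conversely, the links can all be made slack whenever the statements $X_u\ge a$ and $X_v\ge a'$ have the same truth value. If both hold, give $w$ and $w'$ their upper labels, which differ by $a'\le T$. If both fail, give them their lower labels, which differ by $T+1-a\le T$. In either case, each of the two outer paths spans a difference of at most $2T$.

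A *tie* consists of this construction in both directions. It has $10\ell$ links and uses only labels in $[-2T,3T]$. It can be made slack exactly when

$$X_u\ge a\iff X_v\ge a'.$$

### 3.5 The Penalty Edge

Let $g$ be steep, and let $1\le r<A(g)$. There are integers $0\le p<b<q$ with $0<g(b)<\infty$ such that the chord height $c$ in (2) satisfies $rc<g(b)$. Choose $\eta>0$ with $r(c+\eta)<g(b)$. Put

$$N=q-p,\qquad j=b-p,\qquad S=b+N-1.$$

The gadget has a vertex $x$ with list $\{0,\dots,N-1\}$ and a vertex $y$ with list $\{b,\dots,b+N-1\}$. One edge of weight 1, the *penalty edge*, joins them. The terminals $z_i,z_i'$, for $1\le i<N$, have the list $\{0,b\}$. For each $i$, we tie $X_x\ge i$ to $X_{z_i}\ge1$, and we tie $X_y\ge b+i$ to $X_{z_i'}\ge1$.

Take $\ell=\lceil S/m\rceil$. Whatever $m$ is, there are at most $20NS$ links. By steepness, we can choose $m$, and then a rational link weight $\alpha>0$, so that

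$$\alpha\,g^+(m)\ge g(b)\qquad\text{and}\qquad 20NS\,\alpha\,g^-(m)\le\eta.$$

Suppose that the primed and unprimed terminals are labeled alike. A stretched link costs at least $g(b)$. If no link is stretched, the ties force $X_y=X_x+b$, and the penalty edge costs $g(b)$. Thus $\Phi(Y,Y)\ge g(b)$.

For the other condition, let $t_s\in\{0,\dots,N-1\}$ be the residue of $-sj$ modulo $N$. Let $Y^s_i$ be $b$ if $t_s\ge i$, and $0$ otherwise. With $X_x=t_s$ and $X_y=b+t_{s+1}$, all links can be made slack, so

$$\Phi(Y^s,Y^{s+1})\le g(b+t_{s+1}-t_s)+\eta.$$

The argument of $g$ is always $b-j=p$ or $b-j+N=q$, and its mean over $s$ is $b$. The mean of the right-hand side is therefore $c+\eta$, and Proposition 2 applies.

If $g$ is finite exactly on $[-M,M]$, we take $m=M$. Then $S<2M$ and $T\le2M$, so $10M+1$ labels suffice. Together with (3), this establishes:

**Theorem 1.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Every steep prior satisfies*

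$$\rho(g)=A(g).$$

*When this is finite, it is attained by one minimum cut for the convex envelope. If $g$ is finite exactly on $[-M,M]$, then $A(g)$ is also the optimal factor for each fixed number $k\ge10M+1$ of labels.*

For example, if differences above $M$ are forbidden, the Potts prior has threshold exactly $M$, and $\min(|x|,t)$ with an integer $1\le t\le M$ has threshold exactly $M/t$. Without the restriction, these priors admit factors $2$ and $2+\sqrt2$.

The proof also allows the links to carry a different prior from the other edges. Take $m=b=1$, $p=0$ and $q=\lfloor(k-1)/5\rfloor\ge2$. It follows, under the same assumptions, that Potts energies with constraints $|X_u-X_v|\le1$ on additional edges admit no factor below $\lfloor(k-1)/5\rfloor$.

## 4 Priors That Are Not Steep

In this section, $g$ is nondecreasing, and it is finite and positive for $x\ge1$. Every other nondecreasing prior is steep or identically zero. We continue to assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$.

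### 4.1 Drift

Constraints are no longer free, and we cannot afford a tie for every label. Instead, we let a cheap solution drift downward through its lists and charge it for climbing back.

> **Convention.** Each vertex has a list $\{o,\,o+D,\dots,o+(N-1)D\}$. We call $o$ its *base*, and $i$ the *index* of the label $o+iD$. The *offset* of an edge traversed from $u$ to $v$ is the base of $v$ minus the base of $u$.

**Proposition 3.** *Let $m\ge\delta\ge1$ and $N\ge2$ be integers, let $D=2\delta$, and let $p\in\{0,m\}$. Put*

$$\beta=\min_{1\le i<N}\frac{g(m+(2i-1)\delta)}{i}.$$

*Under the assumptions of this section,*

$$\frac1{\rho(g)}\le\frac{5g(m)}{\beta}+\frac{g(p)+g(p+ND)/N}{g(p+D)}. \tag{4}$$

*Proof.* Write $\gamma=g(p+D)$, and call an edge of weight $\gamma/\beta$ a *step*. Take vertices $x_0,\dots,x_n$, where $x_t$ has base $t(2m+p)$. For $t=1,\dots,n$, add a cell consisting of two paths from $x_{t-1}$.

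- The *main path* leads to $x_t$ by steps of offset $m$. There are two steps if $p=0$, and three if $p=m$.
- The *side path* has two steps of offset $m-\delta$, followed by an edge of weight 1 and offset $p+D$. It ends at a new vertex $x_t'$, whose base equals that of $x_t$.

The terminals are $x_t$ and $x_t'$ for $t\ge1$.

Let $Y^s$ give every terminal the index $-s\bmod N$. To bound $\Phi(Y^s,Y^{s+1})$, give this index to all unprimed vertices. Each step costs at most $\gamma g(m)/\beta$. The last edge of a side path has difference $p$, except for one value of $s$, when it has difference $p+ND$. So we may take $C_0$ to be $n\gamma$ times the right-hand side of (4).

Now suppose that $x_t$ and $x_t'$ have the same index $i_t$. A step that raises the index by $i\ge1$ has difference at least $m+(2i-1)\delta$, and so costs at least $i\gamma$. The main path of cell $t$ therefore costs at least $\gamma(i_t-i_{t-1})$.

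The side path costs at least $\gamma$ unless neither of its steps raises the index and its last edge lowers it. In that exceptional case, $i_t\le i_{t-1}-1$. In both cases, the cell costs at least $\gamma(1+i_t-i_{t-1})$. Summing, we may take $C_1=\gamma(n-N+1)$. Apply Proposition 2 and let $n$ grow. □

### 4.2 Priors of at Least Linear Growth

Suppose that $g(x)\ge xg(1)$ for all $x\ge1$, and let $22^2\le K<A(g)$. We show that $\rho(g)\ge\sqrt K/22$.

There are a point $b$ and a finite interval $[0,n]$ containing it such that $\gamma=g(b)$ exceeds $K$ times the height at $b$ of the lower convex hull of $g$ on $[0,n]$. Let $p<b<q$ be the nearest points on either side at which $g$ touches this hull. It touches the hull at 1, so $p\ge1$.

Let $\sigma$ be the slope of the hull on $[p,q]$, and put $F=q-p$. Since the hull is convex and passes through the origin,

$$g(p)+\sigma(b-p)\le\gamma/K,\qquad g(p)\le\sigma p,\qquad g(p+y)\ge\sigma y\quad(0\le y\le F).$$

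Monotonicity gives $\sigma F=g(q)-g(p)\ge\gamma/2$, and hence $g(q)\le2\sigma F$. Put $\Delta=\gamma/(\sigma\sqrt K)$. Then $\Delta\ge b-p\ge1$ and $F\ge11\Delta$.

In both cases below, we choose an integer $D\le4\Delta$ and set $N=\lfloor F/D\rfloor\ge2$. Since $N\ge F/(2D)$,

$$g(q)/N\le4\sigma D\le16\gamma/\sqrt K. \tag{5}$$

*First case: $\Delta\le p$.* Apply Proposition 3 with $m=p$ and $\delta=\lceil\Delta\rceil$. We have $\beta\ge\sigma\delta\ge\gamma/\sqrt K$. Also, $g(p+D)\ge\gamma$ and $g(p+ND)\le g(q)$. By (4) and (5),

$$\frac1{\rho(g)}\le\frac5{\sqrt K}+\frac1K+\frac{16}{\sqrt K}\le\frac{22}{\sqrt K}.$$

*Second case: $\Delta>p$.* Put $\ell=\lceil\Delta/p\rceil+2$ and $D=\ell p$. Then $D\le4\Delta$ and $D-p\ge b$. Take a path $x_0,\dots,x_\ell,x_0'$ with unit weights, where $x_t$ has base $tp$ and $x_0'$ has base 0. The terminals are $x_0$ and $x_0'$.

Suppose that the terminals have the same index. If one of the first $\ell$ edges changes the index, its difference is at least $D-p$ in absolute value. Otherwise, the last edge has difference $D$. So we may take $C_1=\gamma$.

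Next, give $x_0,\dots,x_\ell$ the index $s$, and give $x_0'$ the index $s+1\bmod N$. The last edge has difference 0, except for one value of $s$, when it has difference $ND\le q$. The mean cost is at most

$$\ell g(p)+g(q)/N\le\sigma D+16\gamma/\sqrt K\le20\gamma/\sqrt K,$$

and Proposition 2 finishes this case.

We now let $K$ tend to $A(g)$. If $A(g)\le22^2$, the lower bound below is trivial, and for steep priors it follows from Theorem 1. We obtain:

**Theorem 2.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Every nondecreasing prior with $g(x)\ge xg(1)$ for $x\ge1$ satisfies*

$$\sqrt{A(g)}/22\le\rho(g)\le A(g).$$

*Consequently, a nondecreasing prior with $\liminf_{x\to\infty} g(x)/x>0$ has a constant-factor approximation if and only if it is within a constant factor of a convex prior.*

To see the last statement, note that such a prior is steep if $g(1)=0$. Otherwise, lower $g(1)$ to a positive rational number not exceeding $\inf_{x\ge1}g(x)/x$. This changes $\rho(g)$ and $A(g)$ by bounded factors, and the first statement then applies.

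### 4.3 Priors Convex Away from Zero

Finally, suppose that $g$ is convex and nonconstant on $\{1,2,\dots\}$. Write $A=A(g)$, and put

$$J(P)=\sup_{x\ge1}\frac{g(x+P)}{g(x)},\qquad\Gamma=\inf_{P=0,1,2,\dots}\Big(\frac A{P+1}+J(P)\Big).$$

The number $J(P)$ is the relative cost of perturbing a nonzero label difference by $P$. We show that $\rho(g)$ has the order of $\Gamma$.

Let $\sigma=\inf_{x\ge1}g(x)/x>0$, so that $\check g(x)\ge\sigma|x|$ and $\check g(1)=\sigma$. For $1\le x\le q$, convexity gives

$$g(x)\le g(1)+xg(q)/q\qquad\text{and}\qquad g(x)/x\le\max\{g(1),\,g(q)/q\}.$$

Chords with left end $p\ge1$ lie on or above $g$. The two inequalities therefore imply $g\le g(1)+\check g$ and $A=g(1)/\sigma$.

If $1\le x<A$, some $q$ has $g(q)/q<g(1)/x$, and $q>x$ because $g(q)\ge g(1)$. If $x\ge A/2$, then $g(1)\le2\sigma x\le2\check g(x)$. Hence

$$g(x)\le2g(1)\quad(1\le x<A),\qquad g(x)\le3\check g(x)\quad(x\ge A/2). \tag{6}$$

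*The lower bound.* We may suppose that $\Gamma\ge52$. Put $\delta=\lceil2A/\Gamma\rceil$ and $D=2\delta$. Since $\Gamma\le A+1\le2A$, we have $\delta\le4A/\Gamma$.

The definition of $\Gamma$ gives $J(\delta)\ge\Gamma/2$. So some $m\ge1$ has $g(m+\delta)\ge(1+\Gamma/4)g(m)$. By (6), $m+\delta\ge A$, and thus $m\ge\delta$. Let $N$ be the largest integer with $ND<A$. Then $N\ge\Gamma/8-1\ge\Gamma/16\ge2$.

Apply Proposition 3 with $p=0$. Convexity gives $\beta\ge g(m+\delta)-g(m)\ge\Gamma g(m)/4$, and (6) gives $g(ND)\le2g(D)$. Therefore

$$1/\rho(g)\le20/\Gamma+2/N\le52/\Gamma.$$

*The algorithm.* We combine two known roundings by means of randomly shifted blocks, in the manner of [3, 9]. They have the following properties.

- The common-quantile coupling of two distributions on the line minimizes, among all couplings, the mean of every convex function of the difference (see [3, 12]).
- Any distributions $\nu_v$ on the labels have a joint coupling with $\Pr[X_u\ne X_v]\le\|\nu_u-\nu_v\|_1$ for all $u,v$. Moreover, Potts energies have a deterministic polynomial-time 2-approximation [9].

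Solve the standard linear relaxation of (1). It gives a distribution $\mu_v$ at each vertex and a coupling of $\mu_u$ and $\mu_v$ at each edge. Let $c_{uv}$ be the mean of $g$ under that coupling.

Fix an integer $0\le P\le A/2$ with $J(P)$ finite. Divide the labels into consecutive blocks of length $B=\lfloor P/2\rfloor+1$, with a uniform shift. Draw one uniform $\theta\in(0,1)$, and let $Q_v$ be the $\theta$-quantile of $\mu_v$. Restrict $v$ to the block containing $Q_v$. Under these restrictions, compute a 2-approximation for the Potts energy with data term $h$ and edge weights $2g(1)\alpha_{uv}$.

Every restricted configuration has $|X_u-X_v|\le|Q_u-Q_v|+P$. Applying (6), according as $|Q_u-Q_v|$ is below $A/2$ or not, we get

$$g(X_u-X_v)\le2g(1)\,\mathbf 1[X_u\ne X_v]+3J(P)\,\check g(Q_u-Q_v). \tag{7}$$

By the quantile property, $\mathbb E\,\check g(Q_u-Q_v)\le c_{uv}$.

To bound the Potts optimum, let $\nu_v$ be $\mu_v$ conditioned on the block of $Q_v$. Its mean is $\mu_v$, so sampling from $\nu_v$ preserves the expected data cost. The blocks of $u$ and $v$ differ with probability at most

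$$\mathbb E|Q_u-Q_v|/B\le c_{uv}/(\sigma B).$$

For a fixed shift, both vertices select a given block $I$ with probability at most $\min\{\mu_u(I),\mu_v(I)\}$. By the triangle inequality, this minimum times the $\ell_1$ distance between the two conditional distributions is at most $2\sum_{l\in I}|\mu_u(l)-\mu_v(l)|$. Since $\|\mu_u-\mu_v\|_1\le2c_{uv}/g(1)$,

$$\mathbb E\|\nu_u-\nu_v\|_1\le\frac{2c_{uv}}{\sigma B}+\frac{4c_{uv}}{g(1)}.$$

The expected Potts optimum is thus at most the relaxed data cost plus $(4A/B+8)\sum\alpha_{uv}c_{uv}$. By (7), and since $J(P)\ge1$, the expected approximation factor is at most

$$16A/(P+1)+19J(P).$$

There are only polynomially many distinct outcomes of the shift and of $\theta$, so we can try them all and keep the best. If $P>A/2$, using $\lfloor A/2\rfloor$ instead gives a factor of at most $32+19J(P)\le51J(P)$. We have shown:

**Theorem 3.** *Let $g$ be a nondecreasing prior that is finite, positive, convex and nonconstant on the positive integers. Then $\rho(g)\le51\,\Gamma$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, also $\rho(g)\ge\Gamma/52$.*

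For example, let $g(x)=1+W\max(|x|-M,0)$ for $x\ne0$, where $M\ge1$ is an integer and $W\ge1/M$. This is the Potts prior with a soft bound on differences. Here $A=M$ and $J(P)=1+WP$, so the threshold is $\Theta(\min\{M,\sqrt{WM}\})$. For $g(x)=\lambda+2^{|x|}$, $x\ne0$, we have $J(P)=2^P$, and the threshold is $\Theta(A/\log A)$ as $\lambda\to\infty$.

More generally, fix a finite convex prior $\psi$ with $\psi(1)>0$, and let $g_\lambda=\psi+\lambda\mathbf 1[x\ne0]$ for $\lambda\ge0$. Since $A(g_\lambda)\ge xg_\lambda(1)/g_\lambda(x)$ for every $x\ge1$, the convexity gap tends to infinity with $\lambda$.

If $\psi(x+1)/\psi(x)$ is unbounded, then $g_\lambda$ is steep, and $\rho(g_\lambda)=A(g_\lambda)$ for every $\lambda$. If the ratio is bounded by $C$, then $J(P)\le C^P$, and $\rho(g_\lambda)=O(A/\log A)$ with a constant depending on $C$. So the envelope is optimal for all $\lambda$ exactly when $\psi$ is steep.

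## 5 Conclusion

We have asked how well the minimum-cut method for convex priors performs, compared with all polynomial-time algorithms, when it is applied to the envelope of a nonconvex prior. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, it is exactly optimal for every steep prior. For nondecreasing priors with $g(x)\ge xg(1)$, its factor can at best be reduced to the order of its square root. For the priors of Section 4.3, we have found the order of the best possible improvement.

The lower bounds use general graphs and nonconvex data terms, so they do not exclude better algorithms on image grids. We do not know whether the exponent $1/2$ in Theorem 2 is the best possible. Priors of sublinear growth, whose envelope vanishes, are covered only when they are steep.
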